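# RARELY, BUT LATE: LAST-ITERATE BOUNDS FOR THE ZERO-SUM KL PERTURBATION IN EXTENSIVE-FORM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two payoff perturbations stabilize behavioral-form Follow-the-Regularized-Leader (FTRL) in two-player zero-sum extensive-form games. One divides by the opponent's reach probability. The other, which underlies DeepNash, avoids this division by transferring the penalty between the players, but its known convergence rate degrades with the smallest reach probability. We determine the cost of this choice for entropic FTRL with the zero-sum KL perturbation of small strength $\mu$, a fixed anchor, and a constant step size.

The last iterate can fail exponentially late. For every $M\ge\mu^{-2}$, we give a game with at most $M$ information sets and one move per player in which the iterates are nearly unexploitable for time $M^{\tilde\Omega(1/\mu)}$ and later have exploitability at least $1/10$. In continuous time, reverse-KL, Tsallis and log-barrier perturbations also fail after superpolynomial time.

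We complement this with two upper bounds that involve no reach probabilities. Their step size depends only on $\mu$ and the depth $D$. In every game, only polynomially many iterates are exploitable beyond the order of the perturbation bias, and none is after time $\exp(\tilde O(D/\mu))$. When each player moves once, the latter bound is $M^{\tilde O(1/\mu)}$, so the exponent in the lower bound is tight up to logarithms of $1/\mu$.

## 1 INTRODUCTION

Payoff perturbation is used in extensive-form games so that the current strategy can be deployed without averaging. Perolat et al. (2021) introduced two KL perturbations for behavioral-form FTRL. *Beyond KL Divergence* (Anonymous, 2027) extends both to Bregman potentials and proves their convergence in continuous time.

The first perturbation charges the acting player a penalty divided by the opponent-and-chance reach probability. In the KL case its Lyapunov function decays as $e^{-\mu t}$ in every game (Perolat et al., 2021, Theorem 5.1). The second has the acting player pay an unweighted penalty to the opponent. It can be read off a single trajectory, and it is the reward transformation of Regularized Nash Dynamics and DeepNash (Perolat et al., 2022). Its known rate is $e^{-\mu\zeta t}$, where $\zeta$ is a lower bound on all opponent-and-chance reach probabilities (Perolat et al., 2021, Theorem 5.2). Even for fixed game size and fixed $\mu$, the constant $\zeta$ can be arbitrarily small.

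One might expect $\zeta$ to be irrelevant to exploitability. An information set is learned slowly only when it is rarely reached, and then it contributes little to the payoff. We show that this reasoning is right for almost all iterates and wrong for the last iterate.

Our lower bound shows that an error at a rare information set can travel. It passes to an information set that is reached about twice as often, then to another, losing only a $\tilde O(\mu)$ fraction at each step. It finally appears, at full size, in a part of the game that has constant probability. Consequently, no last-iterate guarantee polynomial in the game size and $1/\mu$ holds for these dynamics, even at constant accuracy. The construction also defeats several perturbations other than KL.

Our upper bounds show that this is close to the worst behavior possible. They start from the mixed-player reach weights in Theorem 11 of Anonymous (2027). For KL, the dissipation in that theorem is exactly the symmetrized KL divergence between two cross-plays. A lemma from communication complexity turns it into strong monotonicity with respect to the distribution of outcomes, with an absolute constant. From this we obtain convergence in discrete time with a step size independent of the number of information sets, a polynomial bound on the number of exploitable iterates, and a bound on the time of the last one.

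All results concern a fixed anchor, exact counterfactual values, the entropy regularizer, and one step size shared by all information sets. The upper bounds are proved for KL only.

## 2 PRELIMINARIES

We consider a finite two-player zero-sum game with perfect recall and positive chance probabilities. Player 1 receives $u(z)\in[-1,1]$ at a terminal history $z$, and player 2 receives $-u(z)$. The collection of information sets is $\mathcal X=X_1\cup X_2$, and each has at least two actions.

Let $D$ be the largest number of player decisions on a path. Let $R$ be one plus the largest number of information sets of a player that follow a single information set of that player. Thus $R\le|\mathcal X|$. In a *one-move game*, each player acts at most once, so $D\le2$ and $R=1$.

**Reach probabilities.** A profile $\pi$ reaches a history $h$ with probability $\rho_i^\pi(h)\rho_{-i}^\pi(h)$, where the second factor includes chance. For $x\in X_i$, put
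$$w^\pi(x):=\rho_i^\pi(x),\qquad r^\pi(x):=\sum_{h\in x}\rho^\pi_{-i}(h).$$
By perfect recall, $r^\pi(x)$ is the probability of reaching $x$ when player $i$ plays toward it. Hence $r^\pi(x)\le1$. We write $P^\pi$ for the distribution of the terminal history and $\mathbb E_\pi$ for its expectation. The *cross-plays* of $\pi$ and $\pi'$ are $(\pi_1',\pi_2)$ and $(\pi_1,\pi_2')$.

**Exploitability.** We use
$$\operatorname{exploit}(\pi):=\max_{\pi'}\big(\mathbb E_{\pi_1',\pi_2}u-\mathbb E_{\pi_1,\pi_2'}u\big).$$

**Other notation.** The squared Hellinger distance is $\operatorname{Hel}^2(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$. It satisfies
$$\operatorname{Hel}^2(P,P')\le \operatorname{KL}(P,P'),\qquad 4\operatorname{Hel}^2(P,P')\le \operatorname{KL}(P,P')+\operatorname{KL}(P',P).$$
We compare profiles through
$$S(\pi,\pi'):=\operatorname{Hel}^2(P^\pi,P^{\pi'}),\qquad J(\pi',\pi):=\sum_{x}w^{\pi'}(x)\operatorname{KL}(\pi'(x),\pi(x)).$$
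The letters $c$ and $C$ denote positive absolute constants that may change between lines.

## 3 PERTURBED FTRL WITH THE ZERO-SUM CORRECTION

Fix $\mu>0$ and a fully mixed anchor $\sigma$, whose smallest action probability is $\sigma_{\min}$. Under the zero-sum KL correction, a player who chooses $a$ at $x$ pays the opponent $\mu\ln(\pi(a|x)/\sigma(a|x))$. The total payoff of player 1 becomes
$$U^\pi(z):=u(z)-\mu\ln\frac{\rho_1^\pi(z)}{\rho_1^\sigma(z)}+\mu\ln\frac{\rho_2^\pi(z)}{\rho_2^\sigma(z)}.$$
Let $v^\pi(x,a)$ be the counterfactual value of $\pi$ in the game with payoffs $(U^\pi,-U^\pi)$. Perturbed FTRL (PFTRL) with the entropy regularizer is
$$\pi^0=\sigma,\qquad \pi^{t+1}(a|x)\propto\pi^t(a|x)\exp\big(\eta\,v^{\pi^t}(x,a)\big).\tag{1}$$
For uniform $\sigma$, this is the algorithm 0s-PFTRL-KL of Anonymous (2027) with the anchor held fixed. We call $\eta t$ the *time* of iterate $t$. The continuous-time dynamics are the limit $\eta\to0$.

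Define the advantage $\alpha^\pi(x,a):=\big(v^\pi(x,a)-\langle v^\pi(x),\pi(x)\rangle\big)/r^\pi(x)$. The standard deviation identity (Anonymous, 2027, Lemma 12), applied to the fixed payoff $U^\pi$, reads
$$\Phi(\pi',\pi):=\sum_xw^{\pi'}(x)r^\pi(x)\langle\alpha^\pi(x),\pi'(x)\rangle=\mathbb E_{\pi_1',\pi_2}U^\pi-\mathbb E_{\pi_1,\pi_2'}U^\pi.\tag{2}$$

The perturbation changes expected payoffs by at most
$$\beta:=\mu D\ln(1/\sigma_{\min}),$$
which we call the *bias*. Our upper bounds assume
$$\mu\le\tfrac12,\qquad\beta\le1,\qquad0<\eta\le c_0\mu/D^2,\tag{3}$$
where $c_0$ is a sufficiently small absolute constant. Since $\sigma_{\min}\le1/2$, these conditions imply $D\le2/\mu$.

Let $\Pi$ be the set of profiles $\pi(a|x)\propto\sigma(a|x)e^{\theta(x,a)/\mu}$ with all $|\theta(x,a)|\le2$.

**Lemma 1.** *Under (3), all iterates lie in $\Pi$, and there is a stationary point $\pi^*\in\Pi$ with $\alpha^{\pi^*}=0$. Every $\pi\in\Pi$ satisfies*
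$$\mu\,|\ln(\pi(a|x)/\sigma(a|x))|\le4,\qquad|U^\pi|\le5D,\qquad|\alpha^\pi|\le8.$$

We abbreviate $S(\pi):=S(\pi,\pi^*)$ and $S_t:=S(\pi^t)$. For an interval $I$ of iterations, put $E(I):=\eta\sum_{t\in I}S_t$.

## 4 UPPER BOUNDS WITHOUT REACH PROBABILITIES

We first bound how often the iterates are exploitable.

**Theorem 2 (Few exploitable iterates).** *Under (3), $\pi^t\to\pi^*$. For every $\varepsilon\in(0,1]$,*
$$\#\{t\ge0:\operatorname{exploit}(\pi^t)>3\beta+\varepsilon\}\le\frac{CD|\mathcal X|^2}{\eta\mu^3\varepsilon^3}.$$

The count is over the entire infinite run. In particular, with $\eta=c_0\mu/D^2$, an iterate drawn uniformly from a polynomially long run has exploitability at most $3\beta+\varepsilon$ with high probability.

### 4.1 Proof sketch of Theorem 2

Complete proofs are in Appendices B and C. The first step identifies the dissipation.

**Lemma 3.** *Let $\pi,\pi'$ be fully mixed, and let $P,P'$ be the outcome distributions of their cross-plays. Then*
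$$\Phi(\pi',\pi)+\Phi(\pi,\pi')=\mu\big(\operatorname{KL}(P,P')+\operatorname{KL}(P',P)\big)\ge4\mu S(\pi,\pi').$$

For $\pi'=\pi^*$, the chain rule expands the middle expression into the dissipation in Eq. 21 of Anonymous (2027).

The quantity $S$ hardly sees what happens off the path of play. It nevertheless controls the discretization error, which is measured by
$$\Omega(\pi',\pi):=\sum_xw^{\pi'}(x)r^\pi(x)\sum_a\pi(a|x)\alpha^\pi(x,a)^2.$$

**Lemma 4.** *Under (3), for $\pi\in\Pi$ and any profile $\pi'$,*
$$|\Phi(\pi',\pi)|\le CD\big(S(\pi)+S(\pi')\big),\qquad\Omega(\pi',\pi)\le CD^2\big(S(\pi)+S(\pi')\big).$$

These lemmas give $\eta\sum_{t\ge0}S_t\le|\mathcal X|/\mu^2$. A small value of $S_t$ at one iteration does not imply low exploitability, because the opponent may leave the path of play. Small values over a whole interval do. On such an interval both strategies barely move, so a profitable deviation would persist and be learned.

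**Lemma 5.** *Under (3), for every finite interval $I$ and every $t\in I$,*
$$\operatorname{exploit}(\pi^t)\le3\beta+\frac{5|\mathcal X|}{\mu\eta|I|}+C\sqrt{D\,E(I)}.$$

Theorem 2 follows by counting the intervals on which $E(I)$ is large.

### 4.2 The last exploitable iterate

Theorem 2 does not say when the exceptional iterates occur. The next result does, uniformly over all chance probabilities.

**Theorem 6 (Last iterate).** *Under (3), for every $\varepsilon\in(0,1]$, we have $\operatorname{exploit}(\pi^t)\le3\beta+\varepsilon$ whenever*
$$\eta t\ge\Big(\frac{|\mathcal X|}{\mu\varepsilon}\Big)^{C(D/\mu)\ln(R/\mu)}.$$

#### 4.2.1 Proof sketch of Theorem 6

We show that dissipation cannot concentrate at the end of a long interval.

**Lemma 7.** *Under (3), there is a positive integer $K\le CRD/\mu^2$ with the following property. If an interval $I_2$ immediately follows an interval $I_1$ and $|I_1|=K|I_2|$, then*
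$$E(I_2)\le(1-c\mu/D)\,E(I_1\cup I_2).$$

The proof uses the iterates themselves as reference points of the Lyapunov function. Errors stored at information sets that do not move during $I_1\cup I_2$ then drop out. Applying the lemma to nested intervals ending at $t$ shows that little dissipation occurs near $t$, and Lemma 5 finishes the argument. Appendix D gives the details.

## 5 LOWER BOUNDS

The exponential dependence on $1/\mu$ in Theorem 6 is necessary.

**Theorem 8 (Late failure).** *For every sufficiently small $\mu$ and every $M\ge\mu^{-2}$, there is a one-move game with at most $M$ information sets, $\operatorname{poly}(1/\mu)$ actions at each, and payoffs in $\{-1,0,1\}$, such that the following holds. With the uniform anchor and any $0<\eta\le\mu$, the iterates (1) satisfy*
$$\operatorname{exploit}(\pi^t)\le\mu\quad\text{whenever}\quad\eta t\le M^{c/(\mu\ln^2(1/\mu))},$$
*and $\operatorname{exploit}(\pi^t)\ge1/10$ at some later iteration. The same holds in continuous time.*

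The bias in this game is $O(\mu\ln(1/\mu))$, so it does not explain the failure. The chance probabilities are rationals with $O(\mu^{-1}\ln M)$ bits, so the game has a description of polynomial length.

**Corollary 9 (Tight exponent).** *Let $\mu$ be sufficiently small, $M\ge\mu^{-2}$ and $0<\eta\le c_0\mu/4$. Consider one-move games with at most $M$ information sets and anchors with $\beta\le1/50$. Let $T$ be the supremum, over these instances, of the times $\eta t$ at which $\operatorname{exploit}(\pi^t)\ge1/10$. Then*
$$M^{c/(\mu\ln^2(1/\mu))}\le T\le M^{C\ln(1/\mu)/\mu}.$$

*Proof.* Combine Theorem 8 with Theorem 6 for $\varepsilon=1/50$, $D\le2$ and $R=1$. ∎

Anonymous (2027, Eq. 20) replaces the KL transfer by a Bregman correction built from a potential $\phi$. The transfer for action $a$ is then $\mu[\nabla\phi(\pi(x))-\nabla\phi(\sigma(x))]_a$, plus a term common to all actions at $x$. The late failure survives this change for the following potentials.

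**Theorem 10 (Other potentials).** *Consider continuous-time PFTRL with the entropy regularizer and the zero-sum Bregman correction, started at the anchor. Fix one of the potentials below. For every sufficiently small $\mu$ and every $M\ge\mu^{-2}$, there are a one-move game with at most $M$ binary information sets and an anchor with $\sigma_{\min}\ge\mu^{C}$ for which exploitability is at least $1/10$ at some time exceeding:*

1. *$M^{c/(\mu\ln(1/\mu))}$, for reverse KL, that is, $\phi(p)=-\sum_a\sigma(a|x)\ln p_a$;*
2. *$M^{\mu^{-1/150}}$, for $\phi(p)=\sum_a\chi(p_a)$ with $\chi''(p)=p^{-1-\lambda}$ and fixed $\lambda\in(0,1]$. These are the Tsallis entropies and the log-barrier.*

### 5.1 Proof sketch of Theorems 8 and 10

Choose integers $n_0\ge2$ and $m\ge1$, and let $n=n_0m$. Take a rooted tree with leaves on level $0$ and root on level $n$. A vertex on level $k\ge1$ has $d_k$ children, where $d_k=2$ if $n_0$ divides $k$ and $d_k=1$ otherwise. There are at most $n_02^{m+1}$ vertices. Player 1 owns the even levels and player 2 the odd levels.

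Chance selects an edge. Each edge between levels $k-1$ and $k$ has probability $q_k=2^kq_0$, where $q_0$ normalizes the total. Each player observes only her own endpoint and chooses action 0 or 1. If both choose 1, the owner of the lower endpoint pays one unit to the other player. Otherwise the payoff is zero.

By symmetry, all vertices on level $k$ play action 1 with the same probability $p_k$. Let $y_k=\ln(p_k/(1-p_k))$. The anchor has $y_0=\ln20$ and $y_k=-b$ for $k\ge1$, where $b$ is of order $\ln(1/\mu)$.

Call $e_k=-\ln(1-p_k)$ the *energy* of a vertex on level $k$. The game moves energy only upward, at rate $q_kp_{k-1}p_k$ along each edge. While a level waits for its parent to climb from $-b$ to $0$, it collects the energy of its children. It then passes that energy on. For KL, the perturbation removes only $O(\mu b^2)$ per level, and the merging of two branches every $n_0$ levels restores the loss. The process takes time at least $2^n$ to leave the leaves. It ends with $p_{n-1}=1/2$ while the root has not yet responded. Appendix E contains the proof.

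## 6 CONCLUSION

Removing the reciprocal reach probability from the KL perturbation has a cost that falls on the last iterate. With a fixed anchor, exploitable iterates are polynomially few in every game, but in one-move games the last of them can occur as late as $M^{\tilde\Theta(1/\mu)}$. A long period of low exploitability therefore does not certify that it will stay low.

We have not analyzed anchor updates, step sizes normalized at each information set, sampled values, or the quadratic regularizer. We also do not know whether the factors $D$ and $\ln R$ in the exponent of Theorem 6 are necessary.

## A RELATED LITERATURE

The closest results are Theorem 5.2 of Perolat et al. (2021) and Theorem 11 of Anonymous (2027). Both are in continuous time. The first has a rate that depends on $\zeta$, and the second states a Lyapunov inequality without a rate. Liu et al. (2024) treat the same kind of regularization, which they call bidilated, in discrete time. They obtain best-iterate convergence using optimism, an exploration floor, and game-dependent learning rates that increase with depth. The linear rate of Sokota et al. (2023) is for sequence-form regularization, which is not weighted by the opponent's reach.

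Cai et al. (2024; 2025) show that optimistic multiplicative weights can have arbitrarily slow last iterates, and they separate several notions of iterate convergence. The preprint arXiv:2612.26146 chains blocks of a matrix game to slow its best iterate. Those results concern unperturbed dynamics, whose scores can grow without bound. Here the scores are bounded by Lemma 1, and the delay comes from the different speeds of the information sets.

Several tools come from other fields. Lemma 11 consists of the cut-and-paste and Pythagorean lemmas of Bar-Yossef et al. (2004). The second half of Lemma 4 follows the usual route from smoothness to cocoercivity (cf. Baillon & Haddad, 1977). Lemma 7 is a form of the hole-filling argument of Widman (1971). The equations in Appendix E form a damped, inhomogeneous Volterra lattice (Kac & van Moerbeke, 1975). Passing energy to geometrically faster modes is the mechanism of blow-up in dyadic fluid models (Katz & Pavlović, 2005; Tao, 2016).

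## B PROOFS OF LEMMAS 1, 3 AND 4

### B.1 Proof of Lemma 1

Let $Q^\pi(x,a)$ be the acting player's conditional expected payoff after choosing $a$ at $x$, counting the original payoff and only the later transfers. A later transfer at $x'$ has conditional mean $\pm\mu\operatorname{KL}(\pi(x'),\sigma(x'))$. This is at most $\mu\ln(1/\sigma_{\min})$ in absolute value, so $|Q^\pi|\le1+\beta\le2$.

Earlier transfers do not depend on $a$. Hence, up to a term independent of $a$,
$$v^\pi(x,a)=r^\pi(x)\big(Q^\pi(x,a)-\theta(x,a)\big).$$
The update (1) is therefore $\theta\leftarrow\theta+\eta\mu r^\pi(Q^\pi-\theta)$, started at $\theta=0$. This is a convex combination, so $|\theta|\le2$ persists. Brouwer's theorem, applied to $\theta\mapsto Q^\pi$, gives $\pi^*$.

For $\pi\in\Pi$, we have $\mu\ln(\pi(a|x)/\sigma(a|x))=\theta(x,a)-\mu\ln\sum_{a'}\sigma(a'|x)e^{\theta(x,a')/\mu}\in[-4,4]$. Thus $|U^\pi|\le1+4D\le5D$. Finally, $\alpha^\pi$ is obtained by centering $Q^\pi-\theta\in[-4,4]$, so $|\alpha^\pi|\le8$. ∎

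### B.2 Cross-plays

**Lemma 11 (Bar-Yossef et al., 2004).** *Let $\nu,\nu'$ be the cross-plays of $\pi,\pi'$, in either order. Then $S(\nu,\nu')=S(\pi,\pi')$ and $S(\nu,\pi)\le2S(\pi,\pi')$.*

*Proof.* We have $P^\nu P^{\nu'}=P^\pi P^{\pi'}$ pointwise. The first claim follows from $\operatorname{Hel}^2(P,P')=2-2\sum\sqrt{PP'}$.

For the second, take $\nu=(\pi_1',\pi_2)$; the other case is symmetric. Write $\rho_c$ for the chance reach. By the arithmetic-geometric mean inequality,
$$S(\nu,\pi)+S(\nu',\pi')=4-2\sum_z\rho_c\sqrt{\rho_1^\pi\rho_1^{\pi'}}\,(\rho_2^\pi+\rho_2^{\pi'})\le4-4\sum_z\sqrt{P^\pi P^{\pi'}}=2S(\pi,\pi').\qquad∎$$

The triangle inequality for $\sqrt S$ now gives, for either cross-play $\nu$,
$$S(\nu)\le\big((1+\sqrt2)\sqrt{S(\pi)}+\sqrt{2S(\pi')}\big)^2\le8\big(S(\pi)+S(\pi')\big).\tag{4}$$

### B.3 Proof of Lemma 3

Let $P=P^{\pi_1',\pi_2}$ and $P'=P^{\pi_1,\pi_2'}$. By (2), the left side equals $\sum_z(P-P')(U^\pi-U^{\pi'})$. By the definition of $U$, we have $U^\pi-U^{\pi'}=\mu\ln(P/P')$. This proves the equality. The inequality follows from Section 2 and Lemma 11. ∎

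### B.4 Proof of Lemma 4

Write $\mathbb E_*$ and $U^*$ for $\mathbb E_{\pi^*}$ and $U^{\pi^*}$. For a profile $\nu$, let $\ell_i^\nu=\rho_i^\nu/\rho_i^{\pi^*}$, so that $P^\nu=\ell^\nu_1\ell^\nu_2P^{\pi^*}$. We omit the superscript $\nu$.

**The bound on $\Phi$.** Since $\alpha^{\pi^*}=0$, identity (2) gives $\mathbb E_*[U^*\ell_i]=\mathbb E_*U^*$ for $i=1,2$. Hence
$$\mathbb E_\nu U^*-\mathbb E_*U^*=\mathbb E_*[U^*(\ell_1-1)(\ell_2-1)].$$
Moreover,
$$(\ell_1-1)(\ell_2-1)=(\sqrt{\ell_1\ell_2}-1)^2-(\sqrt{\ell_1}-\sqrt{\ell_2})^2.$$
Both squares have mean $S(\nu)$ by Lemma 11. Therefore $|\mathbb E_\nu U^*-\mathbb E_*U^*|\le10D\,S(\nu)$.

Next let $\xi=U^\pi-U^*=-\mu\ln\ell_1^\pi+\mu\ln\ell_2^\pi$. Lemma 1 bounds both $|\xi|$ and $\mu|\ln\ell_i^\pi|$ by $8D$. Treating the cases $\ell_i^\pi\ge1/4$ and $\ell_i^\pi<1/4$ separately gives
$$\mu|\ln\ell_i^\pi|\le16D\,\big|\sqrt{\ell_i^\pi}-1\big|.$$
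Lemma 11 gives $\mathbb E_*(\sqrt{\ell_i^\pi}-1)^2\le2S(\pi)$, so $\mathbb E_*\xi^2\le CD^2S(\pi)$. Write $\ell_1\ell_2-1=2(\sqrt{\ell_1\ell_2}-1)+(\sqrt{\ell_1\ell_2}-1)^2$. By Cauchy–Schwarz,
$$|\mathbb E_\nu\xi-\mathbb E_*\xi|\le2\sqrt{S(\nu)\,\mathbb E_*\xi^2}+8D\,S(\nu).$$
Together, these estimates give $|\mathbb E_\nu U^\pi-\mathbb E_*U^\pi|\le CD(S(\nu)+S(\pi))$. Apply this to both cross-plays in (2) and use (4). This proves the first bound, with a constant $C'\ge1$.

**The bound on $\Omega$.** Let $\lambda=1/(8C'D)$ and $\tilde\pi(a|x)=\pi(a|x)(1+\lambda\alpha^\pi(x,a))$. This is a profile, because $\alpha^\pi$ is centered and $|\alpha^\pi|\le8$. Put $\tilde\Omega=\Omega(\tilde\pi,\pi)$, so that $\Phi(\tilde\pi,\pi)=\lambda\tilde\Omega$.

By the chain rule and the bound of KL by $\chi^2$,
$$\sum_{i}\operatorname{KL}(P^{\tilde\pi_i,\pi_{-i}},P^\pi)=\sum_xw^{\tilde\pi}(x)r^\pi(x)\operatorname{KL}(\tilde\pi(x),\pi(x))\le\lambda^2\tilde\Omega.$$
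Lemma 11 and the triangle inequality give $S(\tilde\pi,\pi)\le2\lambda^2\tilde\Omega$. Thus $S(\tilde\pi)\le2S(\pi)+4\lambda^2\tilde\Omega$. The bound on $\Phi$ now yields
$$\lambda\tilde\Omega\le C'D\big(3S(\pi)+4\lambda^2\tilde\Omega\big)=3C'D\,S(\pi)+\lambda\tilde\Omega/2.$$
Hence $\tilde\Omega\le48C'^2D^2S(\pi)$ and $S(\tilde\pi)\le5S(\pi)$.

For general $\pi'$, write $\Omega(\pi',\pi)=\sum_i\mathbb E_{\pi_i',\pi_{-i}}g_i$. Here $g_i(z)\in[0,64D]$ is the sum of $\sum_a\pi(a|x)\alpha^\pi(x,a)^2$ over the information sets of player $i$ on the path to $z$. The pointwise inequality $P\le2P'+2(\sqrt P-\sqrt{P'})^2$ gives
$$\Omega(\pi',\pi)\le2\tilde\Omega+128D\sum_iS\big((\pi_i',\pi_{-i}),(\tilde\pi_i,\pi_{-i})\big).$$
By (4) and the triangle inequality, the last sum is at most $C(S(\pi)+S(\pi'))$. ∎

## C PROOF OF THEOREM 2

### C.1 One step

By (1),
$$\ln\frac{\pi^{t+1}(a|x)}{\pi^t(a|x)}=\eta r^{\pi^t}(x)\alpha^{\pi^t}(x,a)-\omega_t(x),$$
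where $\omega_t(x)$ is the logarithm of the normalizer. Jensen's inequality gives $\omega_t\ge0$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and $r\le1$, we also get
$$\omega_t(x)\le\eta^2r^{\pi^t}(x)\sum_a\pi^t(a|x)\alpha^{\pi^t}(x,a)^2.$$
Multiply the first display by $w^{\pi'}(x)\pi'(a|x)$ and sum. For every $\pi'$,
$$\eta\Phi(\pi',\pi^t)-\eta^2\Omega(\pi',\pi^t)\le J(\pi',\pi^t)-J(\pi',\pi^{t+1})\le\eta\Phi(\pi',\pi^t).\tag{5}$$
For small $c_0$, Lemma 4 gives
$$\eta\,\Omega(\pi',\pi^t)\le\tfrac\mu2\big(S(\pi')+S_t\big).\tag{6}$$

Since $\Phi(\cdot,\pi^*)=0$, Lemma 3 gives $\Phi(\pi^*,\pi^t)\ge4\mu S_t$. Sum (5) with $\pi'=\pi^*$ and use $J(\pi^*,\sigma)\le|\mathcal X|\ln(1/\sigma_{\min})\le|\mathcal X|/\mu$. We obtain
$$\eta\sum_{t\ge0}S_t\le|\mathcal X|/\mu^2.\tag{7}$$
Thus $P^{\pi^t}\to P^{\pi^*}$. The limit has full support, so $\pi^t\to\pi^*$.

We also need a bound on movement. Let $I$ be a finite interval, and let $\hat s\in I$ minimize $S_t$ over $I$. By (5), (6) and Lemma 4, a step $t\in I$ changes $J(\pi^{\hat s},\cdot)$ by at most $CD\eta S_t$ in absolute value. Since $J(\pi^{\hat s},\pi^{\hat s})=0$,
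$$J(\pi^{\hat s},\pi^t)\le CD\,E(I)\qquad\text{for all }t\in I.\tag{8}$$

### C.2 Proof of Lemma 5

Fix $\pi'$ and let $G(\pi)=\mathbb E_{\pi_1',\pi_2}u-\mathbb E_{\pi_1,\pi_2'}u$.

We have $\mu\ln(\rho_1^\pi/\rho_1^\sigma)\le\beta$ pointwise. Also, $\mathbb E_{\pi_1',\pi_2}\ln(\rho_2^\pi/\rho_2^\sigma)$ is a weighted sum of KL divergences and is nonnegative. Hence $\mathbb E_{\pi_1',\pi_2}U^\pi\ge\mathbb E_{\pi_1',\pi_2}u-\beta$. With the symmetric inequality, this gives $G(\pi)\le\Phi(\pi',\pi)+2\beta$.

Lemma 1 gives $J(\pi',\pi^s)\le5|\mathcal X|/\mu$ and $\eta\Omega(\pi',\pi^s)\le128D\eta\le\beta$. Summing (5) over $I$ therefore yields
$$\frac1{|I|}\sum_{s\in I}G(\pi^s)\le3\beta+\frac{5|\mathcal X|}{\mu\eta|I|}.$$

Because $r\le1$, the chain rule gives
$$\operatorname{KL}\big(P^{\pi_i',\pi_{-i}^{\hat s}},P^{\pi_i',\pi_{-i}^s}\big)\le J(\pi^{\hat s},\pi^s).$$
By Pinsker's inequality and (8), $|G(\pi^s)-G(\pi^{\hat s})|\le C\sqrt{D\,E(I)}$ for all $s\in I$. So $G(\pi^t)$ exceeds its average over $I$ by at most $C\sqrt{D\,E(I)}$. Maximize over $\pi'$. ∎

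### C.3 The rest of the proof of Theorem 2

Let $W=\lceil10|\mathcal X|/(\mu\eta\varepsilon)\rceil$ and divide the iterations into consecutive intervals of length $W$. By Lemma 5, an interval containing an iterate with exploitability above $3\beta+\varepsilon$ has $E(I)\ge c\varepsilon^2/D$. By (7), there are at most $CD|\mathcal X|/(\mu^2\varepsilon^2)$ such intervals. Multiplying by $W$ gives the bound. ∎

## D PROOF OF THEOREM 6

### D.1 An approximate triangle inequality

**Lemma 12.** *Under (3), for $\pi,\pi',\nu\in\Pi$,*
$$J(\pi,\pi')\le\frac{CR}\mu\big(J(\nu,\pi)+J(\nu,\pi')\big).$$

*Proof.* Let $h_x=\operatorname{Hel}^2(\pi(x),\pi'(x))\le2$. By Lemma 1, the ratios $\pi(a|x)/\pi'(a|x)$ are at most $e^{8/\mu}$. For $0\le y\le e^{8/\mu}$, we have $y\ln y-y+1\le(C/\mu)(\sqrt y-1)^2$. Hence $\operatorname{KL}(\pi(x),\pi'(x))\le Ch_x/\mu$.

Also $h_x\le2\operatorname{KL}(\nu(x),\pi(x))+2\operatorname{KL}(\nu(x),\pi'(x))$ and $w^\pi\le2w^\nu+2(\sqrt{w^\pi}-\sqrt{w^\nu})^2$. Therefore
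$$\sum_xw^\pi(x)h_x\le4J(\nu,\pi)+4J(\nu,\pi')+4\sum_x\big(\sqrt{w^\pi(x)}-\sqrt{w^\nu(x)}\big)^2.$$

Fix $x$. Sample its owner's actions at her preceding information sets $x'\prec x$ in order, stopping at the first action that does not lead toward $x$. Under $\pi$, all sampled actions lead toward $x$ with probability $w^\pi(x)$. Applying $\operatorname{Hel}^2\le\operatorname{KL}$ and the chain rule to this experiment gives
$$\big(\sqrt{w^\pi(x)}-\sqrt{w^\nu(x)}\big)^2\le\sum_{x'\prec x}w^\nu(x')\operatorname{KL}(\nu(x'),\pi(x')).$$
Each $x'$ occurs for fewer than $R$ choices of $x$. The sum over $x$ is thus at most $R\,J(\nu,\pi)$. ∎

### D.2 Proof of Lemma 7

Write $E_1=E(I_1)$ and $E_2=E(I_2)$, and let $t_0$ be the first iteration of $I_1$. For a function $F(s,t)$, define
$$[F]:=\frac\eta{|I_1|}\sum_{s\in I_1}\sum_{t\in I_2}F(s,t).$$
Then $[S_t]=E_2$ and $[S_s]=E_1/K$.

**Reference point in $I_1$.** Fix $s\in I_1$. Sum (5) with $\pi'=\pi^s$ over all $t\ge s$ in $I_1\cup I_2$. Since $J(\pi^s,\pi^s)=0$ and $J\ge0$,
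$$\eta\sum_{t\ge s}\big(\Phi(\pi^s,\pi^t)-\eta\Omega(\pi^s,\pi^t)\big)\le0.$$
By Lemma 4 and (6), the terms with $t\in I_1$ total at least $-CD(\eta|I_1|S_s+E_1)$. Apply (6) to the remaining terms and average over $s$:
$$[\Phi(\pi^s,\pi^t)]\le CDE_1+\tfrac\mu2E_2.\tag{9}$$

**Reference point in $I_2$.** Fix $t\in I_2$. Summing (5) with $\pi'=\pi^t$ over $I_1$ and using (6) gives
$$\eta\sum_{s\in I_1}\Phi(\pi^t,\pi^s)\le J(\pi^t,\pi^{t_0})+\tfrac\mu2\big(E_1+\eta|I_1|S_t\big).$$
Apply (8) on $I_1\cup I_2$, and then Lemma 12 with $\nu=\pi^{\hat s}$. This gives $J(\pi^t,\pi^{t_0})\le C''RD(E_1+E_2)/\mu$ for an absolute constant $C''$. Choose $K=\lceil2C''RD/\mu^2\rceil$. Summing over $t$ and dividing by $|I_1|$, we obtain
$$[\Phi(\pi^t,\pi^s)]\le\mu(E_1+E_2).\tag{10}$$

**Combining the two.** By Lemma 3 and the inequality $S(\pi^s,\pi^t)\ge S_t/2-S_s$, the left sides of (9) and (10) sum to at least $2\mu E_2-4\mu E_1$. Hence $\mu E_2/2\le CDE_1$. Adding $CDE_2$ to both sides gives $E_2\le(1-c\mu/D)(E_1+E_2)$. ∎

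### D.3 The rest of the proof of Theorem 6

Take $W$ as in Appendix C.3. Let $I^{(j)}$ consist of the $W(K+1)^j$ iterations ending at $t$. If $t\ge W(K+1)^j$, then Lemma 7 and (7) give
$$E(I^{(0)})\le(1-c\mu/D)^jE(I^{(j)})\le e^{-c\mu j/D}|\mathcal X|/\mu^2.$$
Recall that $D\le2/\mu$. For $j=\lceil C(D/\mu)\ln(|\mathcal X|/(\mu\varepsilon))\rceil$, Lemma 5 then gives $\operatorname{exploit}(\pi^t)\le3\beta+\varepsilon$.

Finally, $\ln(K+1)\le C\ln(R/\mu)$ and $\eta W\le11|\mathcal X|/(\mu\varepsilon)$. So the hypothesis of the theorem, with a large enough constant, implies $t\ge W(K+1)^j$. ∎

## E PROOFS OF THEOREMS 8 AND 10

### E.1 The dynamics

We use the game of Section 5.1. In this appendix $t$ denotes time. In discrete time we interpolate the logits linearly, and a bar denotes the value at the latest multiple of $\eta$. In continuous time, set $\eta=0$ and ignore the bars.

Let $f_k(y_k)$ be the transfer for action 1 minus the transfer for action 0 on level $k$. For KL, $f_k(y)=\mu(y-y_k(0))$. Neither player sees the other's action, so the opponent's transfer does not affect differences between actions. With $d_0=0$, the dynamics are
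$$\dot y_k=q_k\big[d_k\bar p_{k-1}-2\bar p_{k+1}-(d_k+2)f_k(\bar y_k)\big]\quad(k<n),\qquad\dot y_n=q_nd_n\big[\bar p_{n-1}-f_n(\bar y_n)\big].\tag{11}$$

Let $L_k$ be the total probability of the edges between levels $k-1$ and $k$. Then $L_{k-1}/L_k=d_{k-1}/2$, and at most one of two consecutive $d_k$ equals 2. Hence
$$L_n\ge\tfrac14,\qquad L_k\le2^{-\lfloor(n-k)/2\rfloor},\qquad q_0\le2^{-n}.\tag{12}$$

**Lemma 13.** *There are absolute constants $b_0,C_1\ge4$ with the following property. Let $b\ge b_0$, $\kappa=e^{20-b}$ and $\gamma>0$. Assume that:*

- *each $f_k$ is smooth, strictly increasing, zero at $y_k(0)$, and satisfies $f_k(4)\le\gamma$;*
- *$\kappa\le|f_k(-b\pm1)|\le\gamma$ for $k\ge1$;*
- *either $\eta=0$, or the perturbation is KL with $\mu\le1$ and $\eta\le\gamma$;*
- *$n_0\delta\le1$, where $\delta:=C_1\gamma b+3e^{-b/96}$.*

*Then exploitability is at most $2\kappa+2(L_1+L_2)$ up to time $2^n$, and it is at least $1/10$ at some later time. If $\eta>0$, that time can be taken to be a multiple of $\eta$.*

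### E.2 Proof of Lemma 13

Large $b_0$ and $C_1$ make $\gamma b$, and hence $\kappa$ and $\eta$, as small as we need. The constants $C$ below do not depend on $b_0$ or $C_1$.

**Step 1: barriers.** Each equation in (11) has the form $\dot y_k=r_k(a_k-f_k(\bar y_k))$. Here $r_k\le1$ is the probability of the vertex, and $a_k\in[-\bar p_{k+1},\bar p_{k-1}]$, with $p_{-1}=p_{n+1}=0$. Thus $f_k(y_k)$ starts at zero and moves toward $a_k$. In discrete time it does not overshoot, because $\eta\mu r_k\le1$. Therefore
$$-\sup_{[0,t]}p_{k+1}\le f_k(y_k(t))\le\sup_{[0,t]}p_{k-1}.$$
In particular $|\dot y_k|\le2$, so $|y_k-\bar y_k|\le2\eta$ and $\bar p_k=(1+O(\eta))p_k$. For $k\ge1$, we also obtain:

- if $p_{k-1}\le\kappa$ on $[0,t]$, then $y_k\le1-b$ on $[0,t]$;
- if $p_{k+1}\le\kappa$ on $[0,t]$, then $y_k\ge-1-b$ on $[0,t]$.

**Step 2: the induction.** Recall that $e_k=\ln(1+e^{y_k})$, so $\dot e_k=p_k\dot y_k$. Put $e_{-1}=0$ and $B_j=3-(j\bmod n_0)\delta$. Then $B_j-\delta\ge2$ and $d_{j+1}(B_j-\delta)\ge B_{j+1}$.

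We construct times $0=\tau_0<\dots<\tau_{n-1}$ such that

(a) $p_j(\tau_j)\ge1/2$;

(b) $y_{j+1}\le20-b$ on $[0,\tau_j]$;

(c) $d_je_{j-1}+e_j\ge B_j$ at time $\tau_j$.

These hold for $j=0$, since $e_0(0)=\ln21>3$. Assume them for some $j\le n-2$. By (b) and Step 1, $y_{j+2}\le1-b$ on $[0,\tau_j]$. Let $[\tau_j,\tau)$ be the maximal interval on which
$$y_{j+1}<0,\qquad p_j>\tfrac14,\qquad y_{j+2}<20-b.\tag{13}$$
On this interval we use the rescaled time $s=q_j(t-\tau_j)$, and a prime denotes $d/ds$. We show that $\tau$ is finite and that only the first condition fails there.

**Step 3: the two levels above $j$.** We have $p_{j+2}\le\kappa$ on $[0,\tau)$. Hence $y_{j+1}\in[-1-b,0]$ and $|f_{j+1}(\bar y_{j+1})|\le\gamma$ there. Equation (11) and $p_j>1/4$ give
$$\tfrac13\le y_{j+1}'\le5.\tag{14}$$
So the interval has rescaled length at most $3(b+1)$, and
$$\int p_{j+1}\,ds\le3\int p_{j+1}\,y_{j+1}'\,ds\le3\ln2.$$
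Whenever $y_{j+2}\ge1-b$, we have $f_{j+2}(\bar y_{j+2})\ge0$ and hence $y_{j+2}'\le8\bar p_{j+1}$. It follows that
$$y_{j+2}\le1-b+24(1+O(\eta))\ln2\le18-b.$$
The third condition in (13) therefore does not fail at $\tau$.

**Step 4: energy.** Define
$$Y=e_j+e_{j+1}/d_{j+1},\qquad\hat Y=d_je_{j-1}+Y.$$
If $e_k\le3$, then $\bar y_k\le4$ and $f_k(\bar y_k)\le\gamma$. Thus (11) gives
$$\begin{aligned}
e_{j-1}'&\ge-p_{j-1}p_j-C\gamma&&\text{if }e_{j-1}\le3,\\
e_j'&\ge d_jp_{j-1}p_j-2p_jp_{j+1}-C\gamma&&\text{if }e_j\le3,\\
e_{j+1}'&\ge2d_{j+1}p_jp_{j+1}-C\gamma.
\end{aligned}$$
The products cancel in $\hat Y'$, so $\hat Y'\ge-C\gamma$ whenever $\hat Y\le3$. By (c) and the bound on the length of the interval,
$$\hat Y\ge B:=B_j-C\gamma b\qquad\text{throughout.}$$

Suppose $Y\le B$. Then $d_je_{j-1}\ge B-Y\in[0,3]$. Since $p_{j-1}=1-e^{-e_{j-1}}$ and $1-e^{-z}\ge z/4$ on $[0,3]$, we get $d_jp_{j-1}\ge(B-Y)/4$. Using $p_j>1/4$,
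$$Y'\ge d_jp_{j-1}p_j-C\gamma\ge(B-Y)/16-C\gamma\qquad\text{whenever }Y\le B.$$
By (a), $Y\ge\ln2$ at $s=0$. Comparison with the corresponding linear equation, started at $\ln2$, gives for large $C_1$
$$Y(s)\ge\max\big\{\ln2,\ B_j-C_1\gamma b-3e^{-s/16}\big\}.\tag{15}$$

**Step 5: closing the induction.** While $y_{j+1}\le-2$, inequality (15) gives $e_j\ge\ln2-e^{-2}>1/2$.

Once $y_{j+1}>-2$, conditions (b) and (14) give $s\ge(b-22)/5\ge b/6$. Then $Y\ge B_j-\delta\ge2$, so $e_j\ge2-\ln2$.

In both cases $p_j>1/3$, and the second condition in (13) does not fail. Hence $y_{j+1}(\tau)=0$. Set $\tau_{j+1}=\tau$. Condition (a) holds for $j+1$, and (b) follows from Step 3. For (c),
$$d_{j+1}e_j+e_{j+1}=d_{j+1}Y\ge d_{j+1}(B_j-\delta)\ge B_{j+1}.$$

**Step 6: exploitability.** By (14) with $j=0$ and (12), $\tau_1\ge b/(5q_0)\ge2^{n+1}$. Up to time $\tau_1$, condition (b) and Step 1 give $p_k\le\kappa$ for all $k\ge2$.

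The gain from deviating at a vertex is at most the absolute difference of its two unperturbed counterfactual values. Summing over vertices, exploitability up to time $\tau_1$ is at most
$$\sum_{k=1}^nL_k(p_{k-1}+p_k)\le2\kappa+2(L_1+L_2).$$

At time $\tau_{n-1}$, we have $p_{n-1}\ge1/2$ and $p_n\le\kappa$. By switching to action 1 at the root, its owner gains $L_np_{n-1}(1-p_n)\ge(1-\kappa)/8$. Passing to the latest multiple of $\eta$ changes this gain by $O(\eta)$. It remains at least $1/10$, and the time still exceeds $2^n$. ∎

### E.3 The rest of the proofs

In each case below, $\gamma\ge\mu$ and $\delta\to0$ as $\mu\to0$. Take
$$n_0=\lfloor1/\delta\rfloor,\qquad m=\lfloor\log_2(M/n_0)\rfloor-1.$$
The tree has at most $M$ vertices. Since $4n_0\le1/\mu\le\sqrt M$, we have $m\ge\frac12\log_2M$. Hence $2^n\ge M^{n_0/2}$.

**KL (Theorem 8).** Take $e^b=\lceil\mu^{-96}\rceil$ and $\gamma=\mu(b+4)$. For small $\mu$, we have $|f_k(-b\pm1)|=\mu\ge\kappa$ and $\delta=O(\mu\ln^2(1/\mu))$. Lemma 13 applies, and $2\kappa+2(L_1+L_2)\le\mu$ by (12).

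To make the anchor uniform, replace action 0 by $e^b$ identical copies on levels $k\ge1$, and replace action 1 by 20 identical copies at the leaves. Copies keep equal probabilities under (1). With the uniform anchor, the difference of transfers between the two kinds of action is again $\mu(y_k-y_k(0))$. The aggregated probabilities therefore follow (11), and exploitability is unchanged. ∎

**Reverse KL (Theorem 10, part 1).** Here
$$f_k=\mu\,\frac{p_k-p_k(0)}{p_k(1-p_k)},$$
which is strictly increasing because it is the derivative of a strictly convex function of $p_k$. Take $b=96\ln(1/\mu)$ and $\gamma=60\mu$. For small $\mu$, we have $\mu/2\le|f_k(-b\pm1)|\le2\mu$ for $k\ge1$, and $f_k(4)\le\mu(1+e^4)\le\gamma$ for all $k$. Lemma 13 applies with $\delta=O(\mu\ln(1/\mu))$.

**Tsallis and log-barrier (Theorem 10, part 2).** Here $f_k=\mu\big(g(p_k)-g(p_k(0))\big)$, where $g(p)=\big((1-p)^{-\lambda}-p^{-\lambda}\big)/\lambda$. Take $b=\ln(1/\mu)/(\lambda+\frac12)$.

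For $k\ge1$, both $|f_k(-b\pm1)|$ and $f_k(4)$ are of order $\mu e^{\lambda b}=e^{-b/2}$, with constants depending on $\lambda$. Also $f_0(4)=O(\mu)$. For small $\mu$, Lemma 13 therefore applies with $\gamma$ of order $e^{-b/2}$. Then $\delta=O(e^{-b/96})=O(\mu^{1/144})$, so $n_0/2\ge\mu^{-1/150}$ for small $\mu$. ∎
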